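\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{Acceleration by Emphasis in Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighting states by their temporal difference (TD) error is widely believed to speed up value learning. We prove that it improves the order of convergence, to the best order possible. For tabular prediction, the expected discerning TD update with the absolute expected TD error as emphasis has Bellman error $O(1/n)$ after $n$ steps, uniformly in the discount. No predetermined emphasis guarantees better than order $1/\sqrt n$. For control the absolute error loses the optimal rate, and we give a signed emphasis that restores it. The signed rule is local and time-invariant, and stores only the current value function. If an adversary perturbs that function by $\xi$ at every step, the rule keeps its speed and reaches Bellman error $O(\xi\log^2 H)$, where $H$ is the effective horizon. Under the same perturbations, every schedule of step sizes and anchors can be forced to $\Omega(\xi\sqrt H)$, and one logarithm is necessary for every monotone TD-error rule.
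\end{abstract}

\section{Introduction}
Prioritized sweeping \cite{moore}, prioritized replay \cite{schaul} and discerning TD learning (DTD) \cite{ma} all spend more effort on states whose predictions are more inconsistent. Ma \cite{ma} asks for a single emphasis function suited to prediction in general, proposes the absolute expected TD error, and observes faster learning with it. The theory in that work concerns convergence only, and the right emphasis for control is left as a question.

It is not clear that emphasis should improve a rate at all. Once scaled into $[0,1]$, it can only shorten the steps of the uniform method. Uniformly damped updates reduce the Bellman error at the horizon-free rate $O(1/\sqrt n)$ \cite{cominetti}. The known routes to the optimal rate $O(1/n)$ use a second vector and time-varying coefficients, as in anchoring to the initial point \cite{halpern,leeryu}.

In this paper, we show that emphasis alone attains the optimal rate, and does so under errors that anchoring cannot withstand. For prediction, we prove the $O(1/n)$ rate for the emphasis of \cite{ma} (Theorem~\ref{thm:pred}). For control, we prove it for an emphasis that increases with the \emph{signed} TD error. This guarantee survives adversarial errors in the stored iterate (Theorem~\ref{thm:ctrl}) and asynchronous updates (Corollary~\ref{cor:async}). Lower bounds show that the rate is optimal, that the emphasis must adapt, that the sign matters in control, and that the error tolerance is optimal among monotone rules up to one logarithm (Theorems~\ref{thm:lowrate} and~\ref{thm:lowerr}). To our knowledge, these are the first results in which TD-error prioritization improves the worst-case order of convergence of the Bellman error.

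\section{Preliminaries}
\subsection{Notation}
We write $\nrm{\cdot}$ for the maximum norm. Inequalities and scalar functions act on vectors entrywise. A \emph{step matrix} is a diagonal matrix with entries in $[0,1]$.

\subsection{Problem Setting}
Take a finite MDP with states $\mathcal S$, discount $\gamma\in[0,1]$ and horizon $H=1/(1-\gamma)\in[1,\infty]$. Transition probabilities may sum to less than one, which models termination. The Bellman operator and the expected TD error are
\begin{equation}\label{eq:T}
(\T V)(s)=\max_a\Bigl\{r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')\Bigr\},\qquad \Delta(V)=\T V-V.
\end{equation}
\emph{Prediction} is the one-action case, where $\T$ is affine, and \emph{control} is the general case. The operator on action values also has the form \eqref{eq:T}, with a maximum over deterministic policies. The symbol $\Vs$ denotes a fixed point of $\T$, assumed to exist wherever it appears.

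Our criterion is the Bellman error $\nrm{\Delta(V)}$. For tabular features it bounds the projected Bellman error reported in \cite{ma}. For $\gamma<1$, a policy greedy for $V$ loses at most $2H\nrm{\Delta(V)}$ \cite{williams}.

With tabular features and emphasis $f$, DTD(0) moves the value of the visited state by $\eta f^2$ times the TD error. Its expected update is
\begin{equation}\label{eq:dtd}
V_{k+1}=V_k+\eta DF_k^2\Delta_k,\qquad \Delta_k=\Delta(V_k),\quad F_k=\operatorname{diag}(f_k).
\end{equation}
The diagonal matrix $D$ holds the visitation frequencies, rescaled to lie in $[d_{\min},1]$ with $d_{\min}>0$. Synchronous sweeps, or an additional inverse-visitation emphasis, give $D=I$.

\begin{lemma}\label{lem:basic}
Let $\mathcal Q$ be the set of nonnegative matrices with row sums at most $\gamma$.
\begin{enumerate}[label=\roman*)]
\item For every $V$ there is $Q\in\mathcal Q$ with $\Delta(U)\ge\Delta(V)+(Q-I)(U-V)$ for all $U$.
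\item For all $U,V$ there is $Q\in\mathcal Q$ with $\Delta(V)-\Delta(U)=(Q-I)(V-U)$.
\item For every step matrix $A$, $\nrm{V+A\Delta(V)-U}\le\nrm{V-U}+\nrm{A\Delta(U)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For i), use the discounted kernel $Q_V$ of a policy greedy for $V$. Then $Q_U(V-U)\le\T V-\T U\le Q_V(V-U)$, and interpolating row by row gives ii). For iii), the vector on the left equals $(I-A+AQ)(V-U)+A\Delta(U)$.
\end{proof}

\section{Accelerating Emphasis Functions}
The first emphasis is that of \cite{ma}, scaled into $[0,1]$ and given a free exponent.

\begin{definition}[Absolute emphasis]\label{def:abs}
For $\alpha>0$, let $f_k(s)^2=(|\Delta_k(s)|/\nrm{\Delta_k})^{\alpha}$. The iteration stays put if $\Delta_k=0$.
\end{definition}

Its speed comes from an identity. If the current update is extrapolated far ahead, the extrapolated point itself performs an emphasized TD update.

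\begin{proposition}\label{prop:id}
Let $\T$ be affine, $\varphi(z)=|z|^\alpha z$ and $g(V)=D\varphi(\Delta(V))$. For $c>0$ and $\theta\in(0,1)$, put
\[
V'=V+\theta c\,g(V),\quad c'=c(1-\theta)^{-\alpha},\quad Y=V+c\,g(V),\quad Y'=V'+c'g(V').
\]
Then $Y'=Y+A\Delta(Y)$, where $A$ is diagonal with entries between $0$ and
$(1+\alpha)\theta c'\max\{\nrm{\Delta(V)},\nrm{\Delta(V')}\}^\alpha$.
\end{proposition}
\begin{proof}
Since $c'(1-\theta)^{1+\alpha}=c(1-\theta)$,
\[
Y'-Y=c'g(V')-c(1-\theta)g(V)=c'D\bigl[\varphi(\Delta(V'))-\varphi((1-\theta)\Delta(V))\bigr].
\]
Also $V'=(1-\theta)V+\theta Y$, so $\Delta(V')-(1-\theta)\Delta(V)=\theta\Delta(Y)$. Apply the mean value theorem in each coordinate.
\end{proof}

By Lemma~\ref{lem:basic}, the point $Y$ stays near the solution while the extrapolation length grows, and this forces the updates to shrink. The algorithm never computes $Y$.

The identity needs $\T$ to be affine. In control $\T$ is only convex, so we make the update convex as well.

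\begin{definition}[Signed emphasis]\label{def:signed}
For $\eps>0$, define $\psi=\psi_\eps$ by $\psi(0)=0$ and
\[
\psi'(z)=\frac12+\frac{\operatorname{sgn}z}{4}\Bigl(1-\frac1{\ln(e+|z|/\eps)}\Bigr).
\]
A state with expected TD error $z$ has $f^2=\psi(z)/z$, with $f^2=1/2$ at $z=0$.
\end{definition}

This weight lies in $(1/4,3/4)$ and increases with $z$, so underestimated states receive more than overestimated ones. We will use
\begin{equation}\label{eq:psi}
\tfrac14\le\psi'\le\tfrac34,\qquad \psi''(z)=\frac1{4(e\eps+|z|)\ln^2(e+|z|/\eps)}.
\end{equation}
Algorithm~\ref{alg} gives the iteration. The vector $u_k$ is an arbitrary error, which may depend on the whole past. It is added after the update, so it accounts for fitting or rounding the new value function as well as for estimating $\Delta_k$.

\begin{algorithm}[h]
\caption{Value iteration with signed emphasis}\label{alg}
\textbf{Input}: $V_0$, target accuracy $\eps$
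\begin{algorithmic}[1]
\FOR{$k=0,1,2,\dots$}
\STATE $\Delta_k\gets\T V_k-V_k$
\STATE $V_{k+1}\gets V_k+\psi_\eps(\Delta_k)+u_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
Proofs not given here are in the Appendix.

\subsection{Prediction}
\begin{theorem}\label{thm:pred}
Let $\T$ be affine, $\alpha>0$ and $0<\eta\le\frac1{4(1+\alpha)}$. Under the absolute emphasis, the iterates \eqref{eq:dtd} satisfy, for every $n\ge1$ and every vector $U$,
\[
\nrm{\Delta_n}\le K\Bigl(\frac{\nrm{V_0-U}}{n}+\nrm{\Delta(U)}\Bigr),\qquad K=\frac{5(1+\alpha)}{\alpha\,\eta\,d_{\min}}.
\]
\end{theorem}

For example, $\alpha=1$, $\eta=1/8$ and $D=I$ give $\nrm{\Delta_n}\le80\nrm{V_0-\Vs}/n$ on every chain and for every discount. The freedom in $U$ also gives a comparison, on each single problem, with an emphasis chosen in hindsight.

\begin{corollary}\label{cor:hind}
In the setting of Theorem~\ref{thm:pred}, suppose that some sequence $U_{j+1}=U_j+A_j\Delta(U_j)$, with $U_0=V_0$ and arbitrary step matrices, reaches $\nrm{\Delta(U_k)}\le\nrm{\Delta_0}/(4K)$ at a time $k\ge1$. Then $\nrm{\Delta_n}\le\nrm{\Delta_0}/2$ for all $n\ge4Kk$.
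\end{corollary}
\begin{proof}
Lemma~\ref{lem:basic} iii) gives $\nrm{U_k-V_0}\le k\nrm{\Delta_0}$. Take $U=U_k$ in the theorem.
\end{proof}

\subsection{Control under Persistent Errors}
Write $w(V)=\psi(\Delta(V))$ and $\mathcal E V=V+w(V)$. By Lemma~\ref{lem:basic} ii) and \eqref{eq:psi}, $\mathcal EV-\mathcal EU=(I-A+AQ)(V-U)$ for a step matrix $A\ge I/4$. Hence
\begin{equation}\label{eq:nonexp}
\nrm{\mathcal EV-\mathcal EU}\le\Bigl(1-\frac1{4H}\Bigr)\nrm{V-U}.
\end{equation}
The central estimate says that exact trajectories become nearly convex in time, in every MDP.

\begin{lemma}\label{lem:ab}
Let $Y_{j+1}=\mathcal EY_j$ and $\nrm{w(Y_0)}\le W$. Suppose $\psi''\ge1/(\Lambda W)>0$ on $[-6W,6W]$. Then
\[
Y_{j+1}-2Y_j+Y_{j-1}\ge-\Lambda W/j\qquad\text{for all }j\ge1.
\]
\end{lemma}

A bounded sequence that is nearly convex over a long interval must have small increments inside it. A perturbed trajectory inherits near convexity at each dyadic time scale, by comparison with an exact trajectory started at a suitable earlier time. Summing over scales gives our main result.

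\begin{theorem}\label{thm:ctrl}
Let $C=10^6$, $R\ge0$, $\eps>0$ and $L=5+\log_2(1+R/\eps)$. Run Algorithm~\ref{alg} on any MDP with $\gamma\in[0,1]$. Suppose that $\nrm{V_k-\Vs}\le R$ for $k\le n$, and that
\[
\nrm{u_k}\le\frac1C\Bigl(\frac{\eps}{L^2}+\frac{\nrm{\Delta_k}}{L^4}\Bigr)\qquad\text{for }k<n.
\]
If $n\ge CR/\eps$, then $\nrm{\Delta_n}\le\eps$.
\end{theorem}

Without errors, \eqref{eq:nonexp} allows $R=\nrm{V_0-\Vs}$. With errors and discounting, the hypothesis on the iterates can also be removed.

\begin{corollary}\label{cor:err}
Let $\gamma<1$, $R_0=\nrm{V_0-\Vs}$, $\nrm{u_k}\le\xi$ for all $k$, and $\eps\ge C(5+\log_2(1+H))^2\xi$. For an absolute constant $C'$,
\[
\nrm{\Delta_n}\le\eps\qquad\text{for all }n\ge C'H\ln\Bigl(1+\frac{R_0}{H\eps}\Bigr).
\]
In particular $n\ge C'R_0/\eps$ suffices, and every policy greedy for such a $V_n$ loses at most $2H\eps$.
\end{corollary}
\begin{proof}
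By \eqref{eq:nonexp}, $\nrm{V_k-\Vs}\le e^{-k/(4H)}R_0+\min\{k,4H\}\xi$. Suppose first that $R_0\le H\eps/2$. Then $R=R_0+\min\{n,4H\}\xi\le H\eps$ meets the hypotheses of Theorem~\ref{thm:ctrl}. Since $C\xi/\eps\le1/2$, any $n\ge2CR_0/\eps$ satisfies $n\ge CR/\eps$.

If $R_0>H\eps/2$, then after $\lceil4H\ln(4R_0/(H\eps))\rceil$ steps the distance to $\Vs$ is at most $H\eps/2$. By the first case, $CH$ further steps suffice. Both counts have the stated order.
\end{proof}

\subsection{Lower Bounds}
Below, \emph{the cycle} is the chain $s\to s+1$ on $\mathbb Z/N\mathbb Z$ with zero rewards and $\Vs=0$. We begin with exact updates.

\begin{theorem}\label{thm:lowrate}
Let $n\ge2$, and consider $V_{k+1}=V_k+A_k\Delta_k$ with step matrices $A_k$. Each of the following holds with $\nrm{V_0-\Vs}=1$.
\begin{enumerate}[label=\roman*)]
\item \emph{Any emphasis.} For every $\gamma$ there is a prediction problem on which every choice of the $A_k$ has $\nrm{\Delta_n}\ge\gamma^n/\sum_{i=0}^n\gamma^i$.
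\item \emph{Predetermined emphasis.} On the cycle with $\gamma=1$ and $N>8n$, let $A_k=A$ be any fixed step matrix with positive diagonal. Then $\nrm{\Delta_k}\ge1/(16\sqrt n)$ for some $V_0$ and some $k\in[n,8n]$.
\item \emph{Absolute emphasis in control.} For $\alpha>0$, $\eta\in(0,1]$ and $D=I$, there are an undiscounted episodic MDP and a $V_0$ for which Definition~\ref{def:abs} gives
$\nrm{\Delta_n}\ge c_\alpha n^{-(2\alpha+1)/(3\alpha+2)}$. Here $c_\alpha>0$ depends only on $\alpha$.
\end{enumerate}
\end{theorem}

For $\frac12\le\gamma<1$, part i) shows that accuracy $\eps$ requires $n+1\ge\frac H2\ln(1+R_0/(H\eps))$. The count in Corollary~\ref{cor:err} is therefore of optimal order. The exponent in iii) is below $2/3$ for every $\alpha$, so no power of the absolute error attains the optimal rate in control.

\begin{theorem}\label{thm:lowerr}
Consider a sufficiently long cycle and errors $\nrm{u_k}\le\xi$.
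\begin{enumerate}[label=\roman*)]
\item \emph{Schedules and anchors.} Let $V_{k+1}=a_kV_k+b_k\T V_k+c_kV_0+u_k$, with scalars $a_k,b_k,c_k\ge0$ that sum to one and are fixed in advance. For all $n$, $R>0$ and integers $1\le m\le H/2$, there are errors and a $V_0$ with $\nrm{V_0-\Vs}\le R$ such that
\[
\nrm{\Delta_n}\ge\tfrac1{16}\min\{\xi\sqrt m,\;R/m\}.
\]
\item \emph{Monotone TD-error rules.} Let $V_{k+1}=V_k+\psi_k(\Delta_k)+u_k$. Here each $\psi_k:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, vanishes at $0$, and may depend on $V_0,\dots,V_k$. If $8\le H<\infty$, $V_0=\Vs$ and $n\ge H/4$, there are errors such that $\nrm{\Delta_n}\ge\frac\xi2\log_2(H/8)$.
\end{enumerate}
\end{theorem}

Part i) covers value iteration, its damped versions and anchored value iteration. When $R\ge\xi H^{3/2}$ and $H\ge2$, their worst-case error is $\Omega(\xi\sqrt H)$ however long they run. The signed emphasis reaches $O(\xi\log^2H)$.

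\section{Extendibility}
\subsection{Asynchronous Updates}
Theorem~\ref{thm:ctrl} tolerates errors proportional to the current Bellman error, and this is enough to remove the synchronous sweep. Suppose that at time $t$ only one state $s_t$ is updated:
\[
V(s_t)\gets V(s_t)+\eta_t\,\psi_\eps(\Delta(V)(s_t)),\qquad\eta_t\in[0,1].
\]

\begin{corollary}\label{cor:async}
Let $R=\nrm{V_0-\Vs}$, let $L$ be as in Theorem~\ref{thm:ctrl}, and let $h=c/L^4$ for a small absolute constant $c>0$. Suppose time splits into blocks, in each of which the step sizes of every state sum to a number in $[h-h^2,h+h^2]$. Then the Bellman error is at most $\eps$ at the end of block $n$, for every $n\ge CR/(h\eps)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:basic} iii) keeps $\nrm{V-\Vs}\le R$. Let $\rho$ be the Bellman error at the start of a block, and $\bar\rho$ its maximum in the block. Each coordinate of $V$ moves by at most $2h\bar\rho$, so $\Delta$ moves by at most $4h\bar\rho$. For $h\le1/8$ this gives $\bar\rho\le2\rho$. The net update of the block thus differs from $h\psi_\eps(\Delta)$, evaluated at its start, by at most $2h\cdot8h\rho+h^2\rho=17h\nrm{h\Delta}$.

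Now $h\psi_\eps(\Delta)=\psi_{h\eps}(h\Delta)$, and $h\Delta$ is the TD error of $(1-h)I+h\T$, an operator of the form \eqref{eq:T}. Apply Theorem~\ref{thm:ctrl} to it with accuracy $h\eps$. The error condition holds if $17Ch(L+\log_2(1/h))^4\le1$, which is true for small $c$.
\end{proof}

For states drawn independently and uniformly, take blocks of $B|\mathcal S|$ updates and $\eta_t=h/B$, with $B=\lceil3h^{-2}\ln(2|\mathcal S|n/p)\rceil$. By the Chernoff bound, the first $n$ blocks meet the condition with probability at least $1-p$. For $R\ge\eps$ the total is $|\mathcal S|R/\eps$ single-state updates, up to logarithmic factors.

\subsection{Discerning Returns}
The unnormalized discerning return of \cite{ma} weights every future TD error by its emphasis. With the weights $f_k^2$ of Definition~\ref{def:abs} and $\gamma\lambda<1$, the corresponding expected update is
\[
V_{k+1}=V_k+\eta(I-\gamma\lambda P)^{-1}F_k^2\Delta_k.
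\]
In the variable $(I-\gamma\lambda P)V$ this is \eqref{eq:dtd} with $D=I$, with the same TD errors and the substochastic kernel $\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}$. Theorem~\ref{thm:pred} therefore holds for it with $\nrm{V_0-U}$ doubled.

\section{Discussions on Scope}
As in \cite{ma}, the emphasis depends on the \emph{expected} TD error. Algorithm~\ref{alg} may use a minibatch estimate, whose error is absorbed in $u_k$. Applying a nonlinear function to a single noisy TD error changes the fixed point in general \cite{mihatsch}, and is not covered.

Function approximation is covered through the maximum-norm error in fitting the emphasized target, which can differ from the error in fitting $\T V_k$. We prove nothing about projected linear updates, or about DTD($\lambda$) with emphasis in both the trace and the error. The constants in Theorem~\ref{thm:ctrl} are far from optimized, so the theorem concerns orders of growth. The gap between $\log H$ and $\log^2H$ remains open.

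\section{Related Work}
Error-based priorities go back to \cite{moore}. Prioritized replay \cite{schaul} has been shown to be equivalent to a change of loss \cite{fujimoto,pan}, and \cite{ma} relates it to emphasis. These equivalences do not give a horizon-free rate for a bootstrapped iteration.

Lee and Ryu \cite{leeryu} accelerate value iteration by anchoring. They prove a matching lower bound under a span condition, which Theorem~\ref{thm:lowrate} i) adapts to state-dependent steps. Their bound for inexact updates has an error term of order $\xi H$. An inequality of the shape of Theorem~\ref{thm:pred} is known for the anchored iteration \cite[Lemma G.1]{wang}.

The closest result to Corollary~\ref{cor:err} is that of Lee \cite{lee}, whose inexact dual Halpern method has an error term $O(\xi\log n)$ for general nonexpansive maps. There the errors enter through evaluations of the operator, the method keeps auxiliary vectors exactly, and its coefficients depend on the number of iterations. In that model it is better than our bound by a logarithm. Our guarantee holds at all late times, and when the only vector kept is itself corrupted.

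Approximate value iteration has a tight policy loss of order $\xi H^2$, which non-stationary policies reduce to $\xi H$ \cite{scherrer}. Munchausen value iteration \cite{vieillard} also has loss linear in $H$, with a transient of order $H^2/n$ and unbounded action gaps. Neither result bounds the Bellman error of the stored iterate.

Our proofs borrow from nonlinear diffusion. Under the absolute emphasis, the TD error follows a porous medium equation on the chain. Proposition~\ref{prop:id} is a discrete, variable-step form of the regularizing effect of B\'enilan and Crandall \cite{bc}. Lemma~\ref{lem:ab} is an analogue, for Bellman operators, of the one-sided estimates of Oleinik and of Aronson and B\'enilan \cite{oleinik,ab}; for difference schemes see \cite{brenier}. The shrinking intervals in the proof of Theorem~\ref{thm:lowerr} ii) follow lower bounds for gradient clock synchronization \cite{fan,lenzen}.

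\section{Conclusions}
We showed that weighting states by their expected TD error is an acceleration mechanism that needs no auxiliary vector. The absolute error gives the optimal rate in prediction but not in control. A signed emphasis gives it in both, and amplifies persistent errors only by a squared logarithm of the horizon.

\appendix
\section{Proof of Theorem~\ref{thm:pred}}
Put $\rho_k=\nrm{\Delta_k}$, $p=1+\alpha$ and $E=\nrm{V_0-U}+n\nrm{\Delta(U)}$. We may assume $\rho_k>0$ for all $k\le n$. Lemma~\ref{lem:basic} gives, for $k\le n$,
\[
\nrm{V_k-U}\le\nrm{V_0-U}+k\eta\nrm{\Delta(U)}\le E,\qquad
\rho_k\le\nrm{\Delta(U)}+2\nrm{V_k-U}\le2E,
\]
where the last step uses $1+2n\eta\le2n$. Define
\[
c_0=\rho_0^{-\alpha},\qquad\theta_k=\frac{\eta}{c_k\rho_k^\alpha},\qquad
c_{k+1}=\max\{c_k(1-\theta_k)^{-\alpha},\ \rho_{k+1}^{-\alpha}\},
\]
and $Y_k=V_k+c_kg(V_k)$. Then $0<\theta_k\le\eta$ and $V_{k+1}=V_k+\theta_kc_kg(V_k)$.

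\emph{The points $Y_k$ stay bounded.} Whenever $c_k=\rho_k^{-\alpha}$, in particular at $k=0$, we have $\nrm{Y_k-V_k}\le\rho_k$ and so $\nrm{Y_k-U}\le3E$. If instead $c_{k+1}=c_k(1-\theta_k)^{-\alpha}$, Proposition~\ref{prop:id} gives $Y_{k+1}=Y_k+A\Delta(Y_k)$. Since $\rho_{k+1}\le(1+2\eta)\rho_k$, the entries of $A$ are at most
\[
p\eta\Bigl(\frac{1+2\eta}{1-\eta}\Bigr)^\alpha\le\frac14(1+4\eta)^\alpha\le\frac14\Bigl(1+\frac1p\Bigr)^{\alpha}<1.
\]
Lemma~\ref{lem:basic} iii) then gives $\nrm{Y_{k+1}-U}\le\nrm{Y_k-U}+\nrm{\Delta(U)}$. Hence $\nrm{Y_k-U}\le4E$ for all $k\le n$, and
\[
c_k\rho_k^p\le\frac{\nrm{Y_k-V_k}}{d_{\min}}\le\frac{5E}{d_{\min}}=:B.
\]

\emph{The coefficients $c_k$ grow.} Let $y_k=c_k^{1/p}$. Then $\rho_k\le B^{1/p}/y_k$, so $c_k\rho_k^\alpha\le y_kB^{\alpha/p}$. Therefore
\[
y_{k+1}\ge y_k(1-\theta_k)^{-\alpha/p}\ge y_k\Bigl(1+\frac{\alpha\theta_k}{p}\Bigr)\ge y_k+\frac{\alpha\eta}{pB^{\alpha/p}}.
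\]
Summing over $k<n$ yields $\rho_n\le B^{1/p}/y_n\le pB/(\alpha\eta n)=KE/n$. \qed

\section{Proof of Lemma~\ref{lem:ab}}
Write $\Delta_j=\Delta(Y_j)$ and $w_j=\psi(\Delta_j)=Y_{j+1}-Y_j$. By \eqref{eq:nonexp}, $\nrm{w_j}\le W$, and so $\nrm{\Delta_j}\le4W$. Let
\[
m_j=\max\{0,\ \max_s(w_{j-1}-w_j)(s)\}\le2W.
\]
Fix $j\ge1$ and put $m=m_j$. Apply Lemma~\ref{lem:basic} i) at $Y_j$ to both $Y_{j+1}$ and $Y_{j-1}$, and add:
\begin{equation}\label{eq:conv}
\Delta_{j+1}+\Delta_{j-1}-2\Delta_j\ge(Q-I)(w_j-w_{j-1})\ge-m-w_j+w_{j-1}.
\end{equation}
Fix a state $s$, put $z=\Delta_j(s)$, and define $\zeta$ by $\psi(z+\zeta)=\psi(z)+m$. Then $\zeta\ge m$ and $\Delta_{j-1}(s)\le z+\zeta$. The function $\chi(t)=t-\psi(t)$ is increasing, so \eqref{eq:conv} gives
\[
\Delta_{j+1}(s)\ge z+\chi(z)-\chi(\Delta_{j-1}(s))-m\ge z+\chi(z)-\chi(z+\zeta)-m=z-\zeta.
\]
By convexity, $\omega(t)=\psi(z+t)+\psi(z-t)-2\psi(z)$ is nondecreasing for $t\ge0$. Since $|z|+m\le6W$, also $\omega(m)\ge m^2/(\Lambda W)$. Consequently
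\[
(w_j-w_{j+1})(s)\le\psi(z)-\psi(z-\zeta)=m-\omega(\zeta)\le m-\frac{m^2}{\Lambda W}.
\]
The right side is nonnegative, because $\psi(z)\ge\psi(z-\zeta)$. Thus $x_j=m_j/(\Lambda W)$ lies in $[0,1]$ and satisfies $x_{j+1}\le x_j(1-x_j)\le x_j/(1+x_j)$. Induction gives $x_j\le1/j$. \qed

\section{Proof of Theorem~\ref{thm:ctrl}}
We first show that a bound on the updates, held over a long enough window, halves itself.

\begin{lemma}\label{lem:half}
Let $\Lambda,J\ge1$ be integers and $W>0$, with $\psi''\ge1/(\Lambda W)$ on $[-6W,6W]$. Suppose $M=2^J\ge8R/W$, and let $n\ge N=16\Lambda M$. Assume that $\nrm{V_k-\Vs}\le R$ and $\nrm{w(V_k)}\le W$ for $n-N\le k\le n$, and that $\nrm{u_k}\le\xi:=W/(256\Lambda J^2)$ for $n-N\le k<n$. Then $\nrm{w(V_n)}\le W/2$.
\end{lemma}
\begin{proof}
Let $X_k=V_k$ for $k\le n$ and $X_k=\mathcal E^{k-n}V_n$ for $k>n$. Then $\nrm{X_k-\Vs}\le R$ for all $k\ge n-N$.

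Fix $m\in\{1,2,4,\dots,M/2\}$ and put $\ell=\min\{16\Lambda Jm,N\}\ge4m$. Consider the exact trajectory $Z_k=\mathcal E^{k-n+\ell}V_{n-\ell}$ for $k\ge n-\ell$. By \eqref{eq:nonexp}, $\nrm{X_k-Z_k}\le\ell\xi$. By Lemma~\ref{lem:ab},
\[
Z_{k+1}-2Z_k+Z_{k-1}\ge-2\Lambda W/\ell\qquad\text{for }k\ge n-2m.
\]
The difference $Z_{t+m}-2Z_t+Z_{t-m}$ is the sum of these unit differences at $k=t+i$, $|i|<m$, with weights $m-|i|$ of total $m^2$. Hence, for $t\ge n-m$,
\begin{equation}\label{eq:zyg}
\frac{X_{t+m}-2X_t+X_{t-m}}{2m}\ge-\frac{\Lambda Wm}{\ell}-\frac{2\ell\xi}{m}\ge-e_m,
\qquad e_m=\frac W{16J}+\frac{Wm}{16M}+\frac W{8J}.
\end{equation}
The $J$ numbers $e_m$ sum to at most $W/4$.

Define the forward and backward slopes
\[
a_m=\frac{X_{n+m}-X_n}{m},\qquad b_m=\frac{X_{n+1}-X_{n+1-m}}{m}.
\]
Taking $t=n+m$ in \eqref{eq:zyg} gives $a_m\le a_{2m}+e_m$. Taking $t=n+1-m$ gives $b_m\ge b_{2m}-e_m$. Since $a_1=b_1=w(V_n)$,
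\[
b_M-W/4\le w(V_n)\le a_M+W/4.
\]
Finally $\nrm{a_M},\nrm{b_M}\le2R/M\le W/4$.
\end{proof}

We now prove the theorem. As $\nrm{\Delta_k}\le2R$, we may assume $\eps<2R$. Let $W_i=2^i\eps/4$, and let $q$ be the least integer with $W_q\ge2R$. Then $2^q<16R/\eps$ and $q+1\le L$. For $1\le i\le q$, put
\[
\Lambda_i=48(i+1)^2,\qquad J_i=q-i+2\le L,\qquad N_i=16\Lambda_i2^{J_i}.
\]
These parameters fit Lemma~\ref{lem:half} with $W=W_i$, for three reasons.
\begin{itemize}
\item We have $e\eps+6W_i\le12W_i$ and $\ln(e+6W_i/\eps)\le i+1$. So \eqref{eq:psi} gives $\psi''\ge1/(\Lambda_iW_i)$ on $[-6W_i,6W_i]$.
\item We have $2^{J_i}=4W_q/W_i\ge8R/W_i$.
\item If $\nrm{w(V_k)}\le W_i$, then $\nrm{\Delta_k}\le4W_i$. Also $\eps=4W_i2^{-i}\le9W_i/(i+1)^2$. Hence
\[
\nrm{u_k}\le\frac{13W_i}{C(i+1)^2J_i^2}\le\frac{W_i}{256\Lambda_iJ_i^2}.
\]
\end{itemize}
The bound $\nrm{w(V_k)}\le2R\le W_q$ holds for all $k\le n$. By downward induction on $i$, Lemma~\ref{lem:half} gives $\nrm{w(V_k)}\le W_{i-1}$ whenever $N_i+\dots+N_q\le k\le n$. The total delay is
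\[
\sum_{i=1}^qN_i\le3072\cdot2^q\sum_{i\ge1}(i+1)^22^{-i}=3072\cdot11\cdot2^q<CR/\eps\le n.
\]
Therefore $\nrm{\Delta_n}\le4\nrm{w(V_n)}\le4W_0=\eps$. \qed

\section{Proof of Theorem~\ref{thm:lowrate}}
\paragraph{Part i).}
Take the path $0\to1\to\dots\to n$. State $n$ terminates with reward $1$, and all other rewards are zero. Start from $V_0=0$. Nonzero values spread back by at most one state per step, so $V_n(0)=0$. Telescoping gives $\sum_{s=0}^n\gamma^s\Delta_n(s)=\gamma^n-V_n(0)=\gamma^n$, and the bound follows.

\paragraph{Part ii).}
Label the states $0,\dots,N-1$ so that $a=A_{00}$ is the smallest diagonal entry. The update matrix describes a walk that leaves $s$ for $s+1$ with probability $A_{ss}$, and otherwise stays. Let $\tau_y$ be the time this walk takes from $0$ to $y+1$. For $V_0(s)=\mathbf 1[s>y]$ and $k+1<N$,
\[
V_k(0)=\Pr(\tau_y\le k),\qquad\Delta_k(0)=\Pr(\tau_y=k+1)/a.
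\]
If $an\le1$, take $y=0$. Then $\Delta_n(0)=(1-a)^n\ge1/4$.

If $an>1$, take the least $y$ with $\mathbb E\tau_y\ge4n$. Then $y<4n$ and $\mathbb E\tau_y\le5n$. Since $\tau_y$ is a sum of independent geometric variables, its variance is at most $\sum_{s\le y}A_{ss}^{-2}\le5n/a$. By Chebyshev's inequality, $\tau_y$ is within $3\sqrt{n/a}$ of its mean with probability at least $4/9$. This window lies in $(n,8n)$ and holds at most $7\sqrt{n/a}$ integers. So some $k\in[n,8n]$ has $\Delta_k(0)\ge4/(63\sqrt{an})\ge1/(16\sqrt n)$.

\paragraph{Part iii).}
Let $p=1+\alpha$ and $0<\sigma\le1/36$. The states are $1,\dots,n+1$, and we set $V(s)=0$ for $s\le0$. An action $(\beta,\kappa)$ has reward $-\kappa$, moves from $s$ to $s-1$ with probability $\beta$, and otherwise stays. Reaching $0$ ends the episode. Then
\[
\Delta(V)(s)=-G(V(s)-V(s-1)),\qquad G(y)=\min_{(\beta,\kappa)}(\kappa+\beta y).
\]
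Include the action $(1,0)$. Also include the tangents $\kappa+\beta y$ to the concave function $(\sigma^\alpha y)^{1/p}$ at a finite grid in $[\sigma,1]$. These have $0<\beta<1$ and $\kappa>0$, so $\Vs=0$. We have $G(y)=y$ on $[0,\sigma]$ and $G(y)^p\ge\sigma^\alpha y$ on $[\sigma,1]$. For a fine enough grid,
\begin{equation}\label{eq:G}
|G(y)^p-\sigma^\alpha y|\le\sigma^p\qquad\text{on }[0,1].
\end{equation}

Start from $V_0=1$. Each update leaves $V_{k+1}(s)$ in $[V_k(s-1),V_k(s)]$, so $V_k$ remains nondecreasing with values in $[0,1]$. Put $b_k=\eta(\sigma/\nrm{\Delta_k})^\alpha$. By \eqref{eq:G},
\begin{equation}\label{eq:lin}
\bigl|V_{k+1}(s)-(1-b_k)V_k(s)-b_kV_k(s-1)\bigr|\le b_k\sigma.
\end{equation}
The maximum over actions has thus cancelled the nonlinearity of the emphasis.

Let $\rho=(\sigma^{\alpha+1/2}/6)^{1/p}\ge\sigma$, and suppose $n\le\rho^\alpha/(8\sigma^p)$. We show by induction that $\nrm{\Delta_k}\ge\rho$ for all $k\le n$. If this holds before time $k$, then $b_j\le(\sigma/\rho)^\alpha\le1$ for $j<k$, and $\sum_{j<k}b_j\le1/(8\sigma)$. Let $X$ be a sum of independent Bernoulli variables with means $b_0,\dots,b_{k-1}$. Iterating \eqref{eq:lin} gives $|V_k(s)-\Pr(X<s)|\le1/8$.

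The variance of $X$ is at most $1/(8\sigma)$. By Chebyshev's inequality, some set of at most $3/\sqrt\sigma$ consecutive integers in $[0,n]$ has probability at least $3/4$. Across this set $V_k$ rises by at least $1/2$, so one of its increments is at least $\sqrt\sigma/6\ge\sigma$. Hence $\nrm{\Delta_k}\ge G(\sqrt\sigma/6)\ge\rho$, which completes the induction.

Finally, $\rho^\alpha/\sigma^p$ is a constant multiple of $\sigma^{-(3\alpha+2)/(2p)}$. We may therefore take $\sigma=c'_\alpha n^{-2p/(3\alpha+2)}$ with $c'_\alpha>0$ small. This gives $\rho=c_\alpha n^{-(2\alpha+1)/(3\alpha+2)}$. \qed

\section{Proof of Theorem~\ref{thm:lowerr}}
\paragraph{Part i).}
Take $N\ge n+2$. On the cycle, $\T$ is $\gamma$ times the shift. Let $p(t)=\sum_jp_jt^j$ have nonnegative coefficients and degree at most $n$. Every row of $(\T-I)p(\T)$ has absolute sum
\[
\nu(p)=\sum_{j\ge0}\gamma^j|p_j-p_{j-1}|\ge\max_j\gamma^jp_j\ge\tfrac12\max_{j\le m}p_j,
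\]
where $p_{-1}=0$ and we used $\gamma^m\ge1-m/H\ge1/2$. Unrolling the iteration gives
\[
V_n=p(\T)V_0+\sum_{k=0}^{n-1}p^{(k)}(\T)u_k,\qquad p^{(k)}(t)=\prod_{i=k+1}^{n-1}(a_i+b_it),
\]
where $p=p^{(-1)}+\sum_{k=0}^{n-1}c_kp^{(k)}$ and $p(1)=1$. Choosing the signs of the entries of $V_0$ and of each $u_k$ achieves
$\Delta_n(0)=R\nu(p)+\xi\sum_k\nu(p^{(k)})$.

If $n\le m$, some coefficient of $p$ is at least $1/(m+1)$, so $\nu(p)\ge1/(4m)$. Otherwise let $\mu=\prod_{i=n-m}^{n-1}(1-c_i)$, and distinguish two cases.

If $\mu<1/2$, then $\sum_{k\ge n-m}c_kp^{(k)}$ has degree below $m$ and coefficient sum $1-\mu>1/2$. Again $\nu(p)\ge1/(4m)$.

If $\mu\ge1/2$, each $p^{(k)}$ with $k\ge n-m$ is a multiple, by at least $1/2$, of the generating function of a sum of at most $m$ independent Bernoulli variables. Such a sum has variance at most $m/4$, so by Chebyshev's inequality it has an atom of mass at least $1/(4\sqrt m)$. Hence $\nu(p^{(k)})\ge1/(16\sqrt m)$ for these $m$ indices, and $\Delta_n(0)\ge\xi\sqrt m/16$.

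\paragraph{Part ii).}
Let $\ell=2^J$ be the largest power of two not exceeding $H/8$. Take $N>2\ell$ and put $\kappa=\gamma^{2\ell}\xi$. Use zero errors for the first $n-2\ell+1$ steps, so that $V$ remains $0$. Then run stages of lengths $q=\ell,\ell/2,\dots,1$.

A stage of length $q$ begins with $\Delta$ equal to a constant $b_0\ge0$ on the states $0,\dots,2q-1$. We arrange that after $j$ of its steps,
\begin{equation}\label{eq:inv}
\Delta(s)=b_j+\kappa\mathbf 1[s<j]\qquad\text{for }0\le s\le2q-1-j.
\end{equation}
Suppose \eqref{eq:inv} holds for some $j<q$, and let $\psi_k$ be the rule in force. On these states its increments lie in $\psi_k(b_j)+[0,\xi]$. An error of norm at most $\xi$ can therefore replace them by
\[
v(s)=\psi_k(b_j)+\kappa\gamma^{j-s}\mathbf 1[s>j],
\]
which lies in the same interval. For $s\le2q-2-j$, the TD error then changes by
\[
\gamma v(s+1)-v(s)=-(1-\gamma)\psi_k(b_j)+\kappa\mathbf 1[s=j].
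\]
This gives \eqref{eq:inv} for $j+1$, with $b_{j+1}=b_j-(1-\gamma)\psi_k(b_j)\ge\gamma b_j$.

The stage ends with $\Delta=b_q+\kappa$ on the states $0,\dots,q-1$, as the next stage requires. There are $J+1$ stages and $2\ell-1$ steps in all, so
\[
\Delta_n(0)\ge(J+1)\gamma^{2\ell}\kappa=(J+1)\gamma^{4\ell}\xi\ge\tfrac\xi2\log_2(H/8).
\]
\qed

\end{document}
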